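# Probe SGD: Dimension-Free Variational Inference for Non-Differentiable Models via Smoothing and Unevaluated Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient estimators for models with if-statements either need access to the discontinuities or have a variance that grows with the number $n$ of latent variables. We show that Gaussian variational inference does not require a gradient estimate at all. For every measurable log-likelihood bounded by $B$, we reach an $\epsilon$-stationary point of the exact evidence lower bound over mean-field or full-covariance Gaussians. The number of model evaluations is polynomial in $B$, $1/\epsilon$ and the range of admissible variances, and it is *independent of $n$*. The variational distribution is returned as a sampler, each draw of which also takes a dimension-free number of evaluations. Printing its mean, by contrast, takes $\Omega(n)$ evaluations. When only the mean is optimised, we obtain the usual $\epsilon^{-4}$ rate of stochastic gradient descent up to logarithms, almost sure convergence of the gradient, and avoidance of saddle points.

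## 1 INTRODUCTION

This paper concerns the variational problem

$$\operatorname{argmin}_\theta\ \mathcal L(\theta),\qquad \mathcal L(\theta):=\mathrm{KL}(q_\theta\,\|\,\mathcal N)+\mathbb E_{z\sim q_\theta}[f(z)].\tag{1}$$

Here $\mathcal N=\mathcal N(0,I_n)$ is the prior, $q_\theta$ is a Gaussian, and $f$ is a negative log-likelihood computed by a program. Thus $-\mathcal L$ is the evidence lower bound (ELBO). The program may branch on $z$ in any way, so we assume no continuity of $f$.

**Gradient Based Optimisation.** The reparameterisation estimator is biased for such models (Lee et al., 2018). The score estimator is unbiased, but its variance is typically proportional to $n$. Wagner, Khajwal and Ong (2024) replace if-statements by sigmoids of width $\eta$ and decrease $\eta$ during stochastic gradient descent (SGD). They prove this *Diagonalisation SGD* asymptotically correct under a syntactic safety condition. Their variance bound is $O(\eta^{-\ell})$, where $\ell$ is the nesting depth of guards and the constant depends on the model. They leave convergence rates and saddle points open.

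The following example shows both an obstacle and a way around it.

**Example 1.1.** For an unknown unit vector $u$, let

$$f(z)=\mathbf{if}\ \langle u,z\rangle<0\ \mathbf{then}\ 1\ \mathbf{else}\ {-1}.$$

The best approximation of the form $\mathcal N(\mu,I)$ has $\mu\approx0.65\,u$. An evaluation of $f$ reveals one bit, so finding $\mu$ takes $\Omega(n)$ evaluations (Proposition 6.1). However, a *draw* from $\mathcal N(\mu,I)$ carries at most $\|\mu\|^2/2\approx0.21$ nats about $u$. Counting bits does not prevent us from producing draws cheaply, and posterior expectations and predictions need only draws.

**Unevaluated Gradients.** We move part of the variance of $q_\theta$ into the model. This makes the model smooth and leaves the objective unchanged. The derivatives of the smoothed model are bounded independently of $n$, but they are expensive to compute. We therefore store only the points at which they would be taken. SGD uses its current parameter only to draw the next such point, and we show how to make that draw from the stored points.

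**Contributions.** Suppose $|f|\le B$ and the eigenvalues of the covariance are confined to $[1/\kappa,\kappa]$.

1. Our main result is that $\mathrm{poly}(B,\kappa,1/\epsilon)$ evaluations of $f$ yield a sampler for an $\epsilon$-stationary point of (1), over mean-field or full-covariance Gaussians (Theorem 5.5). Neither $n$ nor the structure of the program enters the bound. Boundedness can be replaced by a tail condition under the prior (Corollary 5.6).
2. When only the mean is optimised, $\widetilde O(B^6\epsilon^{-4})$ evaluations suffice. Variants drive the gradient to zero almost surely and find second-order stationary points (Theorem 5.4).
3. The underlying tool is a sampler for Gaussians whose parameters are given by Hermite coefficients of a black-box function (Propositions 5.1 and 5.3).

To our knowledge, no earlier method for (1) with discontinuous $f$ has a cost that is both polynomial in $B$ and independent of $n$.

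**Related Work.** Lee et al. (2018) add boundary terms for affine guards, and Khajwal et al. (2023) use a fixed sigmoid smoothing. Arya et al. (2026) derive estimators from couplings. Scheffler et al. (2026) give an unbiased estimator that needs no knowledge of the discontinuities, and show that at a discontinuity its variance is still linear in $n$. Andrieu et al. (2025) prove asymptotic convergence for irregular objectives under decreasing smoothing.

Zeroth-order optimisation has dimension-dependent complexity in general (Duchi et al., 2015; Nesterov and Spokoiny, 2017). Known exceptions assume structure such as a low effective rank of the Hessian (Malladi et al., 2023). For smooth, strongly log-concave targets, Kim et al. (2025) obtain nearly dimension-free mean-field inference using gradients. All these methods compute explicit parameters.

The closest idea comes from property testing. De, Mossel and Neeman (2019) handle gradients of a smoothed function implicitly and estimate their inner products with dimension-free numbers of queries. Their base points come from a fixed Gaussian. Optimisation requires base points drawn from a Gaussian that itself depends on earlier implicit gradients, and this is the step we supply.

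We also borrow several ingredients:

- Gaussian smoothing of programs is due to Chaudhuri and Solar-Lezama (2010).
- Storing an iterate as a list of points is standard for kernel methods (Kivinen et al., 2004).
- Our approximation of the linear Hermite component is the device of Pisier (1980).
- Our acceptance test is a Poisson construction in the style of Beskos and Roberts (2005).

Related uses of Gaussian noise appear in dimension-robust MCMC (Cotter et al., 2013) and in Langevin methods that absorb gradient noise into their diffusion (Vollmer et al., 2016).

## 2 PROBLEM SETUP

A *model* is a measurable function $f:\mathbb R^n\to\mathbb R$, and a *run* is one evaluation of $f$. Discrete and other non-Gaussian latent variables can be generated from $z$ inside $f$. Except in Corollary 5.6, we assume the following.

**Assumption 2.1.** $|f|\le B$ for a known $B\ge1$.

Let $\mathcal S$ be the space of diagonal matrices (*mean-field*) or of symmetric matrices (*full covariance*), and let $\Pi$ be the orthogonal projection onto $\mathcal S$. For $\kappa\ge1$ put

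$$\Theta:=\{(\mu,\Sigma)\in\mathbb R^n\times\mathcal S:\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I\},\qquad q_{(\mu,\Sigma)}:=\mathcal N(\mu,\Sigma).$$

The case $\kappa=1$ is the *location family*, for which we write $\mathcal L(\mu)$.

For vectors, matrices, tensors and pairs, $\|\cdot\|$ is the square root of the sum of the squared entries. It is never normalised by $n$. Let $\operatorname{res}(\theta)$ be the distance from $-\nabla\mathcal L(\theta)$ to the normal cone of $\Theta$ at $\theta$, both taken in $\mathbb R^n\times\mathcal S$. In the interior of $\Theta$ this is $\|\nabla\mathcal L(\theta)\|$, and for the location family it is $\|\nabla\mathcal L(\mu)\|$.

**Problem Statement.**

> **(P)** Produce a finite description that, together with $f$, determines some $\theta\in\Theta$ with $\operatorname{res}(\theta)\le\epsilon$. From this description, generate independent draws from $q_\theta$ to any prescribed accuracy.

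A draw is *$\delta$-accurate* if its law is within total variation distance $\delta$ of the target. Throughout, $\epsilon,\delta\in(0,1/2]$, and numbers of runs are expectations. We assume exact real arithmetic. Outside the model, our algorithms touch $n$-vectors only to draw Gaussians, flip signs and form linear combinations, so their arithmetic overhead is linear in $n$.

**Hermite Expansions.** The letters $\xi,\zeta$ denote independent draws from $\mathcal N$, and $\|\cdot\|_p$ is the norm of $L^p(\mathcal N)$. We use the following standard facts (O'Donnell, 2014, Chapter 11).

**Lemma 2.2.** Every $h\in L^2(\mathcal N)$ is an orthogonal sum $\sum_{k\ge0}h_k$ of Hermite components of degree $k$.

1. With $b=\mathbb E[h(\xi)\xi]$ and $S=\mathbb E[h(\xi)(\xi\xi^\top-I)]$, we have $h_1(x)=\langle b,x\rangle$ and $h_2(x)=\frac12(x^\top Sx-\operatorname{tr}S)$.
2. $k!\,\|h_k\|_2^2$ is the squared norm of the $k$-th derivative of $y\mapsto\mathbb E[h(y+\xi)]$ at $0$. In particular, $\|b\|\le\|h\|_2$ and $\|S\|\le\sqrt2\|h\|_2$.
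3. The fields $\nabla h_k$ are orthogonal, and $\mathbb E\|\nabla h_k(\xi)\|^2=k\|h_k\|_2^2$.
4. For $|\rho|<1$, the function $T_\rho h(x):=\mathbb E[h(\rho x+\sqrt{1-\rho^2}\,\xi)]$ equals $\sum_k\rho^kh_k$.

## 3 SMOOTHING

Set $s:=1/(2\kappa)$ and

$$f_s(y):=\mathbb E[f(y+\sqrt s\,\xi)],\qquad \Gamma(y):=\big(\nabla f_s(y),\ \tfrac12\Pi\nabla^2f_s(y)\big).$$

Write $\mathcal L=R+G$, where

$$R(\theta):=\tfrac12\|\mu\|^2+\tfrac12\operatorname{tr}(\Sigma-I-\log\Sigma),\qquad G(\theta):=\mathbb E_{q_\theta}[f].$$

Variances of independent Gaussians add, so $G(\theta)=\mathbb E[f_s(y)]$ for $y\sim\mathcal N(\mu,\Sigma-sI)$. The smoothing therefore introduces no error.

**Proposition 3.1 (Unbiasedness).** For $\theta\in\Theta$ and $y\sim\mathcal N(\mu,\Sigma-sI)$, we have $\nabla G(\theta)=\mathbb E[\Gamma(y)]$ and $\|\Gamma(y)\|^2\le V:=4\kappa^2B^2$. On $\Theta$, the gradient of $G$ is $\beta$-Lipschitz with $\beta:=12\kappa^2B$, and $R$ is $\lambda$-strongly convex with $\lambda:=1/(2\kappa^2)$.

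*Proof.* Lemma 2.2(2), applied to $x\mapsto f(y+\sqrt s\,x)$, gives for every $s>0$

$$\|\nabla^kf_s(y)\|\le\sqrt{k!}\,B\,s^{-k/2}.\tag{2}$$

This yields the bound on $\Gamma$. Differentiating a Gaussian expectation in the direction $(a,D)$ applies the operator $\langle a,\nabla\rangle+\frac12\langle D,\nabla^2\rangle$ to the integrand. One application gives the formula for $\nabla G$. Two applications give

$$\mathbb E\big[\nabla^2f_s[a,a]+\nabla^3f_s[a,D]+\tfrac14\nabla^4f_s[D,D]\big].$$

By (2) and $s\le1/2$, this is at most $3Bs^{-2}\|(a,D)\|^2$ in absolute value. The corresponding second derivative of $R$ is $\|a\|^2+\frac12\operatorname{tr}(\Sigma^{-1}D\Sigma^{-1}D)\ge\lambda\|(a,D)\|^2$. ∎

**Probes.** We represent $\Gamma(y)$ without computing it.

**Definition 3.2.** A *probe of amplitude $A$* is a randomised procedure that takes $x\in\mathbb R^n$, makes at most one run, and returns a number in $[-A,A]$. If $h(x)$ is its mean output, the probe *denotes* the vector $\mathbb E[h(\xi)\xi]$ and the matrix $\mathbb E[h(\xi)(\xi\xi^\top-I)]$.

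**Lemma 3.3.** For each $y$, the vector $\nabla f_s(y)$ has a probe of amplitude $B/\sqrt s$, and the matrix $\Pi\nabla^2f_s(y)$ has one of amplitude $B/s$. If objects $X_i$ have probes of amplitudes $A_i$, then $\sum_iw_iX_i$ has a probe of amplitude $A=\sum_i|w_i|A_i$.

*Proof.* For the gradient and the Hessian, return $f(y+\sqrt s\,x)/\sqrt s$ and $f(y+\sqrt s\,x)/s$ respectively. Multiplying the coordinates of $x$ by independent random signs first averages out the off-diagonal entries of the Hessian. For a linear combination, choose $i$ with probability $|w_i|A_i/A$, call the $i$-th probe, and multiply its output by $\operatorname{sgn}(w_i)A/A_i$. ∎

A call to a probe thus costs one run, however many terms it represents.

## 4 PROBE SGD

For the location family we use SGD with the reparameterisation gradient of $f_{1/2}$, starting at $\mu_0=0$:

$$\mu_{k+1}:=(1-\gamma_k)\mu_k-\gamma_k\nabla f_{1/2}(y_k),\qquad y_k\sim\mathcal N(\mu_k,\tfrac12I).\tag{3}$$

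For the other families we average gradients, much as in natural-gradient inference (Khan and Lin, 2017). Starting at $d_0=0$, let

$$\theta_k:=\operatorname{argmin}_{\theta\in\Theta}\ R(\theta)+\langle d_k,\theta\rangle,\qquad d_{k+1}:=(1-\gamma)d_k+\frac\gamma M\sum_{i=1}^M\Gamma(y_{k,i}),\tag{4}$$

where the $y_{k,i}$ are independent draws from $\mathcal N(\mu_k,\Sigma_k-sI)$. If $d_k=(b_k,\frac12S_k)$, then

$$\mu_k=-b_k,\qquad\Sigma_k=\psi(S_k),\qquad\psi(t):=\frac1{\min\{\kappa,\max\{\kappa^{-1},1+t\}\}}.\tag{5}$$

Indeed, $I+S_k-\psi(S_k)^{-1}$ is non-negative on eigenvectors where $\psi=\kappa^{-1}$, non-positive where $\psi=\kappa$, and zero elsewhere. This is the optimality condition.

Both updates are convex combinations. By Lemma 3.3, $\mu_k$ always has a probe of amplitude $B/\sqrt s$, and $S_k$ one of amplitude $B/s$. *Probe SGD* executes (3) or (4) while storing only these probes, that is, the earlier points and their weights. We first record its behaviour under the pre-condition that exact draws are available.

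**Proposition 4.1 (Correctness with Exact Draws).**

1. For (3) with $\gamma_k=1/(3B\sqrt N)$, we have $\frac1N\sum_{k<N}\mathbb E\|\nabla\mathcal L(\mu_k)\|^2\le14B^2/\sqrt N$.
2. For (3) with $\gamma_k=1/(k+1)$, started at any index and point, $\nabla\mathcal L(\mu_k)\to0$ almost surely.
3. For (4) with $\gamma=\lambda/(\lambda+2\beta)$,

$$\frac1N\sum_{k<N}\mathbb E[\operatorname{res}(\theta_k)^2]\le\frac{V+4\beta B}{\gamma^2N}+\frac{3V}{\gamma^2M}.$$

**Proposition 4.2 (Saddle Points).** For the location family, a variant of (3) finds $\mu$ with $\|\nabla\mathcal L(\mu)\|\le\epsilon$ and $\nabla^2\mathcal L(\mu)\succeq-\epsilon I$, with probability at least $1-\delta/2$. It uses $\mathrm{poly}(B,1/\epsilon,1/\delta)$ exact draws, and its iterates have probes of amplitude $\mathrm{poly}(B,1/\epsilon,1/\delta)$.

Both proofs are in Appendix A.

## 5 ESTABLISHING PRE-CONDITIONS

It remains to draw from Gaussians whose parameters are known only through probes. We isolate a single Hermite component by differentiating $T_\rho$ numerically in $\rho$.

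For an integer $L\ge1$ and $1\le r\le2L$, put

$$t_r:=\frac{(2r-1)\pi}{2L},\qquad\rho_r:=\tfrac12\sin t_r,\qquad c_r:=\frac{(-1)^{r+1}}{2L\sin^2(t_r/2)}.$$

The interpolation formula of Riesz (1914) states that $\sum_rc_rP(t_r)=2P'(0)$ for every trigonometric polynomial $P$ of degree at most $L$, and that $\sum_r|c_r|=2L$. Taking $P(t)=(\frac12\sin t)^k$, we see that $m_k:=\sum_rc_r\rho_r^k$ satisfies

$$m_1=1,\qquad m_k=0\ \ (0\le k\le L,\ k\ne1),\qquad|m_k|\le2L\,2^{-k}\ \ (k>L).\tag{6}$$

### 5.1 Sampling with an Unevaluated Mean

**Proposition 5.1.** If a probe of amplitude $A\ge1$ denotes the vector $b$, then a $\delta$-accurate draw from $\mathcal N(b,I)$ takes $O(A^2\log^2(A/\delta))$ runs.

*Proof.* Let $h$ be the mean output of the probe, and let $K:=\lceil4L^2A^2\rceil$. Define

$$g:=K^{-1/2}\sum_rc_rT_{\rho_r}h=K^{-1/2}\sum_km_kh_k.$$

Given $x$, choose $r$ with probability $|c_r|/(2L)$, call the probe at $\rho_rx+\sqrt{1-\rho_r^2}\,\xi$, and multiply the output by $2L\operatorname{sgn}(c_r)/\sqrt K$. The result $W$ lies in $[-1,1]$ and has mean $g(x)$. In particular $|g|\le1$.

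Repeat the following steps until a point is accepted:

1. Draw $x\sim\mathcal N$ and $J\sim\mathrm{Poisson}(2)$.
2. Generate independent copies $W_1,\dots,W_J$ of $W$ at $x$.
3. Accept $x$ with probability $\prod_{j\le J}(1+W_j)/2$.

Given $x$, the acceptance probability is $\mathbb E[((1+g(x))/2)^J]=e^{g(x)-1}$. Hence the accepted point has law proportional to $e^g\mathcal N$. As $m_0=0$, we have $\mathbb E[g(\xi)]=0$, and Jensen's inequality shows that each round succeeds with probability at least $1/e$. By Wald's identity, an accepted point costs at most $2e$ runs.

Let $g^*(x):=\langle b,x\rangle/\sqrt K$. The law proportional to $e^{g^*}\mathcal N$ is $\mathcal N(b/\sqrt K,I)$, and its normalising constant is at least $1$. By (6) and orthogonality,

$$\|g-g^*\|_2\le2L\,2^{-L-1}A/\sqrt K\le2^{-L-1}.$$

Also $\|e^{g^*}\|_2=e^{\|b\|^2/K}\le e^{1/4}$. Using $|e^a-e^{a'}|\le|a-a'|(e^a+e^{a'})/2$, the total variation distance between the two laws is at most

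$$\|e^g-e^{g^*}\|_1\le\tfrac12(e+e^{1/4})\,\|g-g^*\|_2\le2^{1-L}.$$

Generate $K$ independent accepted points and return their sum divided by $\sqrt K$. The result is within $K2^{1-L}$ of $\mathcal N(b,I)$. This is at most $\delta$ for some $L=O(\log(A/\delta))$, and the cost is at most $2eK$ runs. ∎

### 5.2 Sampling with an Unevaluated Covariance

We first multiply a random vector by an unevaluated matrix. The product comes with a small amount of isotropic noise, which will later count towards the target covariance.

**Lemma 5.2.** Let a probe of amplitude at most $1$ denote the matrix $S$. Let $\tau\in(0,1]$ and $H\ge1$. There is a procedure $x\mapsto x'$, using $\mathrm{poly}(H,1/\tau,1/\delta)$ runs on every input, with the following property. If $\mathrm{KL}(\operatorname{law}(x)\|\mathcal N)\le H$, then $(x,x')$ is within total variation distance $\delta$ of $(x,Sx+\tau\zeta)$.

*Proof.* Let $h$ be the mean output of the probe, and define

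$$b(x):=\sum_r\frac{c_r}{\sqrt{1-\rho_r^2}}\ \mathbb E\big[h(\rho_rx+\sqrt{1-\rho_r^2}\,\xi)\,\xi\big].$$

For fixed $x$, this vector has a probe of amplitude $3L$ by Lemma 3.3. Gaussian integration by parts and Lemma 2.2(4) give

$$b=\sum_rc_r\rho_r^{-1}\nabla T_{\rho_r}h=\sum_{k\ge1}m_{k-1}\nabla h_k.$$

Since $\nabla h_2(x)=Sx$, equation (6) and Lemma 2.2(3) imply

$$\mathbb E\|b(\xi)-S\xi\|^2\le\max_{k\ge L+2}k\,m_{k-1}^2\le L^2(L+2)4^{-L}.$$

Let $E:=\{x:\|b(x)-Sx\|>\tau\delta/2\}$. Markov's inequality gives $\mathcal N(E)\le4L^2(L+2)4^{-L}/(\tau\delta)^2$. Data processing for the indicator of $E$ gives

$$\Pr(x\in E)\le\frac{H+\log2}{\log(1/\mathcal N(E))}.$$

This is at most $\delta/4$ for some $L=O(H/\delta+\log(1/\tau))$.

Let $x'$ be a $\delta/2$-accurate draw from $\mathcal N(b(x),\tau^2I)$, obtained from Proposition 5.1 with amplitude $3L/\tau$. For $x\notin E$, Pinsker's inequality shows that this Gaussian is within $\delta/4$ of $\mathcal N(Sx,\tau^2I)$. The three errors sum to at most $\delta$. ∎

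**Proposition 5.3.** Let a probe of amplitude at most $1/2$ denote the matrix $S$. Let $c\in(0,1]$, $\Lambda\ge1$ and $\chi(t)=\chi_0+t\,\omega(t)$. Suppose that $|\chi_0|\le\Lambda$, and that $\omega$ is $\Lambda$-Lipschitz and bounded by $\Lambda$ on $[-1,1]$. Then a $\delta$-accurate draw from $\mathcal N(0,\chi(S)^2+cI)$ takes $\mathrm{poly}(\Lambda,1/c,1/\delta)$ runs.

*Proof.* By Lemma 2.2(2), the eigenvalues $t_i$ of $S$ satisfy $\sum_it_i^2\le1$. For positive functions $v,v'$, the inequality $x-1-\log x\le(x-1)^2/x$ gives

$$\mathrm{KL}\big(\mathcal N(0,v(S))\,\|\,\mathcal N(0,v'(S))\big)\le\frac12\sum_i\frac{(v(t_i)-v'(t_i))^2}{v(t_i)v'(t_i)}.\tag{7}$$

An error of the form $|v(t)-v'(t)|\le\text{const}\cdot|t|$ therefore has a dimension-free effect.

*Polynomial approximation.* By Jackson's theorem, some polynomial $\tilde\omega$ of degree less than $D$ is within $C\Lambda/D$ of $\omega$ on $[-1,1]$, where $C$ is absolute. Take $D\ge C$ and $p(t):=\chi_0+t\,\tilde\omega(t)$. On $[-1,1]$,

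$$|p|\le3\Lambda,\qquad|p(t)^2-\chi(t)^2|\le5C\Lambda^2|t|/D.$$

Expand $p=\sum_{j\le D}a_jU_j$ in Chebyshev polynomials of the second kind. Then $|U_j|\le j+1$ on $[-1,1]$, and their orthogonality relation gives $|a_j|\le4\Lambda$.

*An ideal recurrence.* For $\tau\in(0,1]$, set

$$w_{-1}:=0,\qquad w_0:=\zeta_0,\qquad w_{j+1}:=2Sw_j-w_{j-1}+\tau\zeta_{j+1}.$$

By induction, $w_j=U_j(S)\zeta_0+\tau\sum_{i=1}^jU_{j-i}(S)\zeta_i$. So $\sum_ja_jw_j$ is a centred Gaussian with covariance $p(S)^2+\tau^2Q(S)$, where

$$Q:=\sum_{i=1}^D\Big(\sum_{j=i}^Da_jU_{j-i}\Big)^2.$$

Markov's polynomial inequality states that $\max|P'|\le(\deg P)^2\max|P|$ on $[-1,1]$. Hence both $Q$ and $Q'$ are bounded there by $\mathrm{poly}(\Lambda,D)$.

Choose $D$ with $5C\Lambda^2/D\le c\delta/4$, and then $\tau$ with $\tau^2\max\{|Q|,|Q'|\}\le c\delta/4$ on $[-1,1]$. Both $D$ and $1/\tau$ can be taken polynomial. Add independent noise $\mathcal N(0,(c-\tau^2Q(0))I)$ to the sum. Its covariance becomes $v(S)$, where

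$$v=p^2+c+\tau^2(Q-Q(0)),\qquad v\ge c/2,\qquad|v(t)-\chi(t)^2-c|\le c\delta|t|/2.$$

By (7) and Pinsker's inequality, the ideal output is $\delta/2$-accurate.

*Implementation.* The covariance of $w_j$ is $v_j(S)$ with $v_j=U_j^2+\tau^2\sum_{i<j}U_i^2$. We have $\tau^2\le v_j\le(D+1)^3$ and $|v_j'|\le4D^2(D+1)^3$. By (7), the law of $w_j/\sqrt{v_j(0)}$ has divergence at most $\mathrm{poly}(D,1/\tau)$ from $\mathcal N$.

Apply Lemma 5.2 to this vector, with noise level $\tau/(2\sqrt{v_j(0)})$ and accuracy $\delta/(2D)$. After rescaling, this implements one step of the recurrence. Couple the implemented and ideal recurrences until their first disagreement. Each step is the first to disagree with probability at most $\delta/(2D)$, so the total error is at most $\delta$. ∎

### 5.3 Concluding Correctness

Suppose the $k$-th draw of an algorithm is $\delta_k$-accurate conditionally on the past. Then its whole execution can be coupled to agree with the exact one, except with probability $\sum_k\delta_k$. We use this to transfer the results of Section 4.

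**Theorem 5.4 (Location Family).** Under Assumption 2.1, the following hold in every dimension.

1. With $O(B^6\epsilon^{-4}\log^2(B/\epsilon))$ runs, Probe SGD returns a probe for some $\mu$ with $\mathbb E\|\nabla\mathcal L(\mu)\|^2\le\epsilon^2$. Each subsequent $\delta$-accurate draw from $\mathcal N(\mu,I)$ takes $O(B^2\log^2(B/\delta))$ runs.
2. With $\gamma_k=1/(k+1)$ and $O(B^2\log^2(B(k+2)))$ runs in step $k$, we have $\nabla\mathcal L(\mu_k)\to0$ almost surely.
3. With $\mathrm{poly}(B,1/\epsilon,1/\delta)$ runs, one obtains a probe of polynomial amplitude whose vector $\mu$ satisfies $\|\nabla\mathcal L(\mu)\|\le\epsilon$ and $\nabla^2\mathcal L(\mu)\succeq-\epsilon I$ with probability at least $1-\delta$.

*Proof.* To draw from $\mathcal N(\mu_k,\frac12I)$, apply Proposition 5.1 to $\sqrt2\mu_k$, which has a probe of amplitude $2B$, and rescale.

(1) Take $N=\lceil400B^4/\epsilon^4\rceil$ and $\delta_k=N^{-3/2}$, and return a uniformly chosen iterate. We always have $\|\mu_k\|\le\sqrt2B$, so $\|\nabla\mathcal L(\mu_k)\|^2\le6B^2$ by (2). Proposition 4.1(1) and the coupling bound the expected squared gradient by $20B^2/\sqrt N\le\epsilon^2$.

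(2) Take $\delta_k=(k+2)^{-2}$. From any index $k_0$ onwards, the execution agrees with an exact one except with probability $\sum_{k\ge k_0}\delta_k$. Apply Proposition 4.1(2) and let $k_0\to\infty$.

(3) Combine Propositions 4.2 and 5.1, with total sampling error $\delta/2$. ∎

**Theorem 5.5 (Dimension-Free Variational Inference).** Suppose Assumption 2.1 holds and $\k appa\ge2$, and consider the mean-field or the full-covariance family. Using $\mathrm{poly}(B,\kappa,1/\epsilon,1/\delta)$ runs, Probe SGD returns two probes that determine some $\theta\in\Theta$ with

$$\Pr\big(\operatorname{res}(\theta)\le\epsilon\big)\ge1-\delta.$$

Each subsequent $\delta'$-accurate draw from $q_\theta$ takes $\mathrm{poly}(B,\kappa,1/\delta')$ runs. The polynomials depend on neither $n$ nor $f$.

*Proof.* We must draw from $\mathcal N(\mu_k,\psi(S_k)-s'I)$, with $s'=s$ during optimisation and $s'=0$ afterwards. Put $c:=1/(8\kappa)$ and $\tilde\chi:=\sqrt{\psi-s'-2c}$. The radicand is at least $2c$. The desired draw is the sum of independent draws from

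$$\mathcal N(\mu_k,cI)\qquad\text{and}\qquad\mathcal N(0,\tilde\chi(S_k)^2+cI).$$

Proposition 5.1 supplies the first.

For the second, note that $\tilde\chi$ is bounded and Lipschitz with constants $\mathrm{poly}(\kappa)$. On $[-\frac12,\frac12]$ we have $\psi(t)=1/(1+t)$, so there $\tilde\chi$ also has a second derivative bounded by $\mathrm{poly}(\kappa)$. It follows that $(\tilde\chi(t)-\tilde\chi(0))/t$ is bounded and Lipschitz on $\mathbb R$ with constants $\mathrm{poly}(\kappa)$. Proposition 5.3 therefore applies to $S=sS_k/(2B)$ and $\chi(t)=\tilde\chi(2Bt/s)$, with $\Lambda=\mathrm{poly}(B,\kappa)$.

Choose $N$ and $M$ so that the bound in Proposition 4.1(3) is at most $\epsilon^2\delta/2$. Make every draw $\delta/(2NM)$-accurate, and return a uniformly chosen iterate. Markov's inequality and the coupling complete the proof. ∎

Truncation extends the theorem to unbounded models (Appendix B).

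**Corollary 5.6.** Fix $\alpha>0$. Suppose $f\ge0$ and, for a known $\sigma\ge1$,

$$\Pr(f(\xi)>t)\le2e^{-(t/\sigma)^\alpha}\qquad\text{for all }t\ge0.$$

Then Theorem 5.5 holds with $\sigma$ in place of $B$, for polynomials that depend only on $\alpha$.

#### 5.3.1 Discussion

**Diagonalisation.** Theorem 5.4(2) follows the principle of Wagner et al. (2024) that accuracy should improve during optimisation. Here it is the accuracy of the sampler that improves. The variance stays bounded, the price is a factor $\log^2k$ in work, and the nesting depth plays no role.

**Objectives without a KL term.** To minimise $\mathbb E[f(\mu+\xi)]$ alone, drop the factor $1-\gamma_k$ from (3). The proof of Proposition 4.1(1) is unchanged, and the amplitudes are $O(\sqrt N)$. Hence $\widetilde O(B^8\epsilon^{-8})$ runs suffice.

## 6 A LOWER BOUND FOR EXPLICIT OUTPUT

A standard counting argument shows that Theorem 5.4 fails if the mean must be printed.

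**Proposition 6.1.** Let $n\ge2$. Suppose an algorithm accesses the model of Example 1.1 only through at most $N$ runs. If, for every $u$, it outputs a vector $\mu$ with $\|\nabla\mathcal L(\mu)\|\le0.1$ with probability at least $1/2$, then $N\ge2(n-1)$.

*Proof.* Let $\varphi$ be the standard normal density. Then $\nabla\mathcal L(\mu)=\mu-au$, where $a=2\varphi(\langle u,\mu\rangle)\le0.8$. A correct output has $\|\mu\|\le0.9$, and hence $a\ge2\varphi(0.9)>1/2$. Its angle with $u$ is therefore acute, with sine at most $1/5$.

A spherical cap of that angular radius has normalised measure at most $\frac125^{1-n}$. For each fixed random seed there are at most $2^N$ possible outputs. Averaging over a uniform $u$ gives $2^N\ge5^{n-1}$. ∎

## 7 CONCLUDING REMARKS

For a black-box model, the cost that grows with the dimension is the cost of writing down the variational parameters. Optimising them and sampling from the result both take a number of runs independent of the dimension, whatever the branching structure of the program.

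**Limitations and Future Directions.** Our results are theoretical, and we report no experiments. The polynomial in Theorem 5.5 has high degree, and memory grows with the number of stored points.

The constants $B$ and $\sigma$ usually grow with the amount of data, so the gain is largest for models with many more latent variables than observations. Unlike Wagner et al. (2024), we treat only Gaussian variational families. Our second-order guarantee covers only the location family.

Natural next steps are a covariance sampler whose cost is polylogarithmic in $1/\delta$, and the optimal dependence on $B$ and $\epsilon$.

## References

- Andrieu, C., Chopin, N., Fincato, E., and Gerber, M. (2025). Convergence of a class of gradient-free optimisation schemes when the objective function is noisy, irregular, or both. arXiv:2512.03225.
- Arya, G., Huot, M., Schauer, M., Lew, A. K., and Saad, F. A. (2026). GradInf: Gradient estimation as probabilistic inference. *PLDI*.
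- Bertsekas, D. P. and Tsitsiklis, J. N. (2000). Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10(3).
- Beskos, A. and Roberts, G. O. (2005). Exact simulation of diffusions. *Ann. Appl. Probab.*, 15(4).
- Chaudhuri, S. and Solar-Lezama, A. (2010). Smooth interpretation. *PLDI*.
- Cotter, S. L., Roberts, G. O., Stuart, A. M., and White, D. (2013). MCMC methods for functions: Modifying old algorithms to make them faster. *Statist. Sci.*, 28(3).
- Daneshmand, H., Kohler, J., Lucchi, A., and Hofmann, T. (2018). Escaping saddles with stochastic gradients. *ICML*.
- De, A., Mossel, E., and Neeman, J. (2019). Is your function low-dimensional? *COLT*.
- Duchi, J. C., Jordan, M. I., Wainwright, M. J., and Wibisono, A. (2015). Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory*, 61(5).
- Khajwal, B., Ong, C.-H. L., and Wagner, D. (2023). Fast and correct gradient-based optimisation for probabilistic programming via smoothing. *ESOP*.
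- Khan, M. E. and Lin, W. (2017). Conjugate-computation variational inference. *AISTATS*.
- Kim, K., Ma, Y.-A., Campbell, T., and Gardner, J. R. (2025). Nearly dimension-independent convergence of mean-field black-box variational inference. Preprint.
- Kivinen, J., Smola, A. J., and Williamson, R. C. (2004). Online learning with kernels. *IEEE Trans. Signal Process.*, 52(8).
- Lee, W., Yu, H., and Yang, H. (2018). Reparameterization gradient for non-differentiable models. *NeurIPS*.
- Malladi, S. et al. (2023). Fine-tuning language models with just forward passes. *NeurIPS*.
- Nesterov, Y. and Spokoiny, V. (2017). Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 17(2).
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Pisier, G. (1980). Sur les espaces de Banach K-convexes. *Séminaire d'Analyse Fonctionnelle 1979–1980*.
- Riesz, M. (1914). Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. DMV*, 23.
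- Scheffler, M., Jallet, W., Schmid, C., and Carpentier, J. (2026). Unbiased first-order randomized smoothing for differentiable simulators. arXiv:2612.22624.
- Vollmer, S. J., Zygalakis, K. C., and Teh, Y. W. (2016). Exploration of the (non-)asymptotic bias and variance of stochastic gradient Langevin dynamics. *JMLR*, 17.
- Wagner, D., Khajwal, B., and Ong, C.-H. L. (2024). Diagonalisation SGD: Fast & convergent SGD for non-differentiable models via reparameterisation and smoothing. *AISTATS*. arXiv:2402.11752.

## A Supplementary Materials for Section 4

Every family contains the prior, where $\mathcal L\le B$, and $\mathcal L\ge-B$ everywhere. For the location family, (2) with $s=1$ shows that the gradient and Hessian of $\mathcal L$ are $\beta_0$-Lipschitz, where $\beta_0:=3B$. Also $\|\nabla f_{1/2}\|^2\le2B^2$.

### Proof of Proposition 4.1

(1) For $\gamma\le1/\beta_0$, Taylor's theorem gives

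$$\mathbb E[\mathcal L(\mu_{k+1})]\le\mathbb E[\mathcal L(\mu_k)]-\tfrac\gamma2\mathbb E\|\nabla\mathcal L(\mu_k)\|^2+\beta_0\gamma^2B^2.$$

Summing bounds the average squared gradient by $4B/(\gamma N)+6\gamma B^3=14B^2/\sqrt N$.

(2) We apply Bertsekas and Tsitsiklis (2000, Proposition 3). For a function that is bounded below and has a Lipschitz gradient, it shows that SGD drives the gradient to zero almost surely, provided the noise is conditionally centred with bounded variance, $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$.

(3) Put

$$\Delta_k:=\theta_{k+1}-\theta_k,\qquad e_k:=d_k-\nabla G(\theta_k),\qquad n_k:=\frac1M\sum_i\Gamma(y_{k,i})-\nabla G(\theta_k).$$

Then $\mathbb E\|n_k\|^2\le V/M$ and $\|e_0\|^2\le V$. The optimality conditions for (4) give $\operatorname{res}(\theta_k)\le\|e_k\|$, as well as

$$R(\theta_{k+1})-R(\theta_k)\le-\langle d_{k+1},\Delta_k\rangle,\qquad\langle d_{k+1}-d_k,\Delta_k\rangle\le-\lambda\|\Delta_k\|^2.$$

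The update can be rewritten as $\nabla G(\theta_k)-d_{k+1}=(\gamma^{-1}-1)(d_{k+1}-d_k)-n_k$. Since $(\gamma^{-1}-1)\lambda=2\beta$,

$$\begin{aligned}\mathcal L(\theta_{k+1})-\mathcal L(\theta_k)&\le-2\beta\|\Delta_k\|^2+\|n_k\|\|\Delta_k\|+\tfrac\beta2\|\Delta_k\|^2\\&\le-\beta\|\Delta_k\|^2+\frac{\|n_k\|^2}{2\beta}.\end{aligned}\tag{8}$$

Summing gives $\beta^2\sum_{k<N}\|\Delta_k\|^2\le2\beta B+\frac12\sum_{k<N}\|n_k\|^2$.

Next, $e_{k+1}=(1-\gamma)e_k+\gamma n_k+\nabla G(\theta_k)-\nabla G(\theta_{k+1})$. By convexity of the squared norm,

$$\|e_{k+1}\|^2\le(1-\gamma)\|e_k\|^2+2\gamma\|n_k\|^2+2\beta^2\|\Delta_k\|^2/\gamma.$$

Summing again and inserting the previous bound yields

$$\sum_{k<N}\|e_k\|^2\le\frac V\gamma+\frac{4\beta B}{\gamma^2}+(2+\gamma^{-2})\sum_{k<N}\|n_k\|^2.$$

Take expectations and divide by $N$. ∎

### Proof of Proposition 4.2

Following an idea of Daneshmand et al. (2018), we perturb with gradient noise. An *epoch* starting at $\mu$ first draws $y,y'\sim\mathcal N(\mu,\frac12I)$ independently and sets

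$$x_0:=\mu+rw,\qquad w:=\nabla f_{1/2}(y)-\nabla f_{1/2}(y').$$

The vector $w$ is symmetrically distributed, and $\|w\|\le\beta_0$. The epoch then takes $T$ minibatch steps

$$x_{t+1}=x_t-(\nabla\mathcal L(x_t)+n_t)/\beta_0,$$

where $n_t$ is the minibatch error. The next epoch starts at $x_T$.

Set $C:=12\beta_0^2/\delta$ and $T:=\lceil32\beta_0^4C/\epsilon^2\rceil$. The parameter $r\le1$ is fixed below. Choose the batch size so that $\sum_{t<T}\mathbb E\|n_t\|^2\le r^4/C$. Run $\lceil r^{-2}\rceil$ epochs from $0$, and return the starting point of a uniformly chosen epoch.

*Most epochs are calm.* Each step satisfies

$$\mathcal L(x_{t+1})\le\mathcal L(x_t)-\frac{\|\nabla\mathcal L(x_t)\|^2-\|n_t\|^2}{2\beta_0}.$$

The perturbation increases $\mathcal L$ by at most $\beta_0^3r^2/2$ in expectation. Let $Z:=\sum_{t<T}\|\nabla\mathcal L(x_t)\|^2$ in the chosen epoch. Telescoping over all epochs gives

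$$\mathbb E[Z]\le(4\beta_0B+\beta_0^4+1)r^2\le2\beta_0^4r^2.$$

Call the epoch *calm* if $Z\le2\beta_0^4Cr^2$ and all $\|n_t\|\le r^2$. By Markov's inequality, it is calm with probability at least $1-2/C$.

Below, $P$ stands for a sufficiently large polynomial in $\beta_0,C,T$, which may grow from line to line. In a calm epoch, $\|x_t-\mu\|\le Pr$ and $\|\nabla\mathcal L(\mu)\|\le Pr$.

*Negative curvature prevents calm.* Suppose $\nabla^2\mathcal L(\mu)v=-\nu v$ for a unit vector $v$ and some $\nu\ge\epsilon$. Put

$$a_t:=\langle v,\nabla\mathcal L(\mu)\rangle-\nu\langle v,x_t-\mu\rangle.$$

In a calm epoch, Taylor's theorem gives $|a_t-\langle v,\nabla\mathcal L(x_t)\rangle|\le Pr^2$, and therefore $|a_{t+1}-(1+\nu/\beta_0)a_t|\le Pr^2$. Hence $\|\nabla\mathcal L(x_t)\|\ge|a_0|-Pr^2$ for all $t<T$. Choosing $r=\epsilon/(5P)$, we conclude that in a calm epoch

$$|a_0|\le\sqrt{Z/T}+Pr^2<\epsilon r/2.$$

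On the other hand, Gaussian integration by parts gives

$$\operatorname{Cov}\big(\langle v,\nabla f_{1/2}(y)\rangle,\langle v,y\rangle\big)=-\tfrac12(1+\nu).$$

By Cauchy–Schwarz, $\mathbb E\langle v,w\rangle^2\ge1$. Since $\|w\|\le\beta_0$, we have $\Pr(|\langle v,w\rangle|\ge\frac12)\ge3/(4\beta_0^2)$. By symmetry of $w$, it follows that $|a_0|\ge\epsilon r/2$ with conditional probability at least $3/(8\beta_0^2)$.

The returned point therefore has such an eigenvector with probability at most $16\beta_0^2/(3C)$. Adding $2/C$ for the gradient bound gives a failure probability below $\delta/2$. All parameters are polynomial, and so are the amplitudes by Lemma 3.3. ∎

## B Supplementary Materials for Section 5

### Proof of Corollary 5.6

Run the algorithm of Theorem 5.5 on $\min\{f,B\}$, with $B$ chosen below, accuracy $\epsilon/2$ and failure probability $\delta/2$. Enlarge $M$ if necessary so that $M\ge NV/(\beta\delta)$. In the exact execution, $\sum_k\|n_k\|^2/(2\beta)\le1$ then holds with probability at least $1-\delta/2$.

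On this event, (8) and $f\ge0$ give $R(\theta_k)\le\mathbb E[f(\xi)]+1=O_\alpha(\sigma)$ for every $k$. Strong convexity shows that the output satisfies

$$\|\mu\|^2+\|\Sigma-I\|^2=O_\alpha(\kappa^2\sigma).$$

This bound does not depend on $B$.

Let $a:=1+1/(2\kappa)$, whose conjugate exponent is $a'=2\kappa+1$. For a one-dimensional Gaussian $q=\mathcal N(m,v)$ with $v\in[1/\kappa,\kappa]$, put $v_a:=1-(a-1)(v-1)\ge1/2$. Direct integration gives

$$\log\|dq/d\mathcal N\|_a^a=\frac{a(a-1)m^2}{2v_a}-\frac{a-1}2\log v-\frac12\log v_a\le m^2+\kappa(v-1)^2.$$

For the inequality, note that the sum of the last two terms vanishes to first order at $v=1$ and has second derivative at most $\kappa$. Diagonalising $\Sigma$ yields $\|dq_\theta/d\mathcal N\|_a\le e^H$ with $H=O_\alpha(\kappa^3\sigma)$. By Hölder's inequality,

$$\mathbb E_{q_\theta}[(f-B)_+^2]\le e^H\,\|f\|_{4a'}^2\,\Pr(f(\xi)>B)^{1/(2a')}.$$

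The tail assumption gives $\|f\|_{4a'}=O_\alpha(\sigma\kappa^{1/\alpha})$. So the right-hand side is at most $\epsilon^2/(4\kappa^2)$ for some $B$ polynomial in $\sigma$, $\kappa$ and $\log(1/\epsilon)$.

Finally, let $h(x):=(f(\mu+\Sigma^{1/2}x)-B)_+$, with coefficients $b$ and $S$ as in Lemma 2.2. The gradients of the original and truncated objectives differ by

$$\big(\Sigma^{-1/2}b,\ \tfrac12\Pi(\Sigma^{-1/2}S\Sigma^{-1/2})\big).$$

The squared norm of this pair is at most $\kappa\|h_1\|_2^2+\frac12\kappa^2\|h_2\|_2^2\le\kappa^2\|h\|_2^2\le\epsilon^2/4$. Hence $\operatorname{res}(\theta)\le\epsilon$ for the original model. ∎
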